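\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\operatorname{Var}}

\begin{document}
\title{Optimal Constants in Variance--Entropy Bounds\\ for Unimodal Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We sharpen the upper bounds on variance in terms of entropy power that Chung, Sadler and Hero proved for two classes of unimodal densities. For mixtures of generalized Gaussians with a common center, variance ratio at most $r$ and orders bounded away from zero, we express the optimal factor as a supremum over two-component mixtures. It is smaller than their factor for every $r>1$. When the orders are bounded below by a number greater than two, it equals one on a whole interval of values of $r$. For symmetric unimodal densities that are $c$-Lipschitz on the line and vanish outside $[-s,s]$, we find the optimal constant and the shape of the extremal densities for every value of $L=cs^2$. This constant is asymptotic to $L/(3e^2\log L)$, whereas the earlier one is exponential in $L$. Without symmetry we give an explicit bound with the same, optimal, asymptotics. We also find the asymptotically optimal constant for Lipschitz star-unimodal densities with bounded support in every fixed dimension.
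\end{abstract}

\section{Introduction}

This paper asks how large the variance of a unimodal distribution can be when its differential entropy is known. Let $X$ have density $p$ and entropy $h(p)=-\int p\log p$. We look for the least constant $C$ such that
\begin{equation}\label{eq:general}
\frac{e^{2h(p)}}{2\pi e}\le \var(X)\le C\,e^{2h(p)}
\end{equation}
throughout a given class of densities. The left inequality holds for every density of finite variance \cite{CT}. The right one needs further assumptions, even for symmetric unimodal densities: a narrow peak lowers the entropy while a light, wide tail keeps the variance large. When it holds, a procedure that drives the entropy of a posterior distribution to $-\infty$ also drives its mean squared error to zero, and $C$ measures the loss in this guarantee.

The log-concave case is well understood. Bobkov and Madiman \cite{BM} showed that $C$ is finite. Madiman, Nayar and Tkocz \cite{MNT} proved that $C=1/12$ for symmetric log-concave densities, with equality only for the uniform ones. Melbourne, Nayar and Roberto \cite{MNR} obtained $C=e^{-2}$ without symmetry, and a recent preprint \cite{OAI} gives the corresponding sharp bound on the covariance determinant in all dimensions.

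Chung, Sadler and Hero \cite{CSH} treated two classes that are not log-concave. To our knowledge their bounds are still the best available for these classes. The first consists of mixtures of generalized Gaussian densities with a common center, weights $\alpha_i$, orders $\theta_i$, and variances whose ratios are at most $r$. Their Theorem~1 states that
\begin{equation}\label{eq:csh1}
\var(X)\le M(r)\prod_i A(\theta_i)^{-\alpha_i}\,e^{2h(p)},\qquad M(r)=\frac{(r-1)r^{1/(r-1)}}{e\log r},
\end{equation}
where $A(\theta)$ is the value of $e^{2h}$ for the unit-variance component of order $\theta$. The second class consists of $c$-Lipschitz unimodal densities supported within distance $s$ of the mode. With $L=cs^2$, their Theorems~2 and~3 give the coefficients
\begin{equation}\label{eq:csh2}
\frac{Le^{L}}{24}\quad\text{(symmetric case)},\qquad \frac{Le^{L}M(128L^4)}{6}\quad\text{(general case)}.
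\end{equation}
They also ask for a multivariate bound on a suitable measure of concentration.

We improve all three theorems. For mixtures with orders in a given set bounded away from zero, we determine the optimal replacement for $M(r)$. For uniform components, for instance, $M(r)$ can be deleted whenever $r\le8$, but not when $r\ge9$. We also show that the constant $1/12$ of \cite{MNT} remains valid for mixtures of symmetric log-concave densities whose variance ratio is below a universal threshold. For the symmetric Lipschitz class we solve the extremal problem exactly: every extremal density is a triangle resting on a trapezoid, or a trapezoid alone. Both coefficients in \eqref{eq:csh2} are reduced to $(1+o(1))L/(3e^2\log L)$, which is optimal as $L\to\infty$. Finally, we bound the trace of the covariance of a Lipschitz star-unimodal density with bounded support in $\R^d$, with an asymptotically optimal constant.

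Several tools come from earlier work. The use of Specht's inequality \cite{Sp} follows \cite{CSH}. Reduction to extreme points is the method of \cite{FG,MNT}. The comparison of entropies through the log-convexity of $y\mapsto p(\sqrt y)$ comes from Eskenazis, Nayar and Tkocz \cite{ENT}. Cones are also extremal in a related entropy inequality for densities with a Lipschitz square root \cite{Lip}, and we claim no novelty for their extremality here. The main new steps are a comparison with the Gaussian that removes $M(r)$, a second-variation inequality that leaves room for only one plateau, and a level-set bound on the entropy cost of a long tail.

Section~\ref{sec:main} states the results. Section~\ref{sec:mix} proves the bounds for mixtures, and Section~\ref{sec:large} treats large variance ratios. Section~\ref{sec:lip} proves the bounds for Lipschitz densities, and Section~\ref{sec:con} lists what remains open. The proofs of three auxiliary lemmas are in the appendices.

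\medskip
{\it Notation:} Logarithms are natural, $\log_+=\max\{\log,0\}$, $0^0=1$ and $M(1)=1$. We write $D(\cdot\|\cdot)$ for relative entropy, $H_{\sf B}$ for binary entropy, $|K|$ for the volume of a set, and $\omega_d$ for the volume of the unit ball of $\R^d$, with $\omega_0=1$. For positive random variables, $U\preceq V$ means that $\E\varphi(U)\le\E\varphi(V)$ for all convex $\varphi$. Factors in a product of random variables are independent. The center or mode is always placed at the origin.

\section{Statement of Main Results}\label{sec:main}

\subsection{Symmetric Unimodal Mixtures}

For $0<\theta<\infty$, let $Z_\theta$ have variance one and density proportional to $e^{-\beta|x|^\theta}$ for the appropriate $\beta$. Let $Z_\infty$ be uniform on $[-\sqrt3,\sqrt3]$. Write $g_{\theta,v}$ for the density of $\sqrt v Z_\theta$. Then $e^{2h(g_{\theta,v})}=A(\theta)v$, where \cite{CSH}
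\[
A(\theta)=\frac{4\,\Gamma(1/\theta)^3e^{2/\theta}}{\theta^2\,\Gamma(3/\theta)},\qquad A(\infty)=12 .
\]
For a nonempty set $\Theta\subset(0,\infty]$, a \emph{$(\Theta,r)$-mixture} is a finite mixture $p=\sum_i\alpha_ig_{\theta_i,v_i}$ with all $\theta_i\in\Theta$ and $\max v_i\le r\min v_i$. Let $M_\Theta(r)$ be the least constant such that
\begin{equation}\label{eq:MTheta}
\var(X)\le M_\Theta(r)\prod_iA(\theta_i)^{-\alpha_i}\,e^{2h(p)}
\end{equation}
for all such mixtures. A single component shows that $M_\Theta(r)\ge1$. For two components, put
\[
\Phi(\alpha,t;\theta_1,\theta_2)=(1-\alpha+\alpha t)\,A(\theta_1)^{1-\alpha}A(\theta_2)^{\alpha}\,
e^{-2h((1-\alpha)g_{\theta_1,1}+\alpha g_{\theta_2,t})}.
\]

For $2<\theta\le\infty$, a standard Gaussian variable $G$ has the law of $\sqrt{W_\theta}\,Z_\theta$, where $W_\theta$ has mean one and a positive density on $(0,\infty)$. For finite $\theta$ this holds because $u\mapsto\exp(-u^{2/\theta}/2)$ is the Laplace transform of a one-sided stable law \cite[Ch.~XIII]{Fe}. For $\theta=\infty$ one takes $W_\infty=\chi_3^2/3$. Define
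\begin{equation}\label{eq:rtheta}
r_\theta=\inf_{k>0}\frac{\E[W_\theta\mid W_\theta>k]}{\E[W_\theta\mid W_\theta\le k]} .
\end{equation}

\begin{thm}\label{thm:mix}
Let $r>1$ and suppose that $\inf\Theta>0$.
\begin{enumerate}
\item[(a)] The optimal factor in \eqref{eq:MTheta} satisfies
\[
M_\Theta(r)=\sup\{\Phi(\alpha,t;\theta_1,\theta_2):\ 0\le\alpha\le1,\ 1\le t\le r,\ \theta_1,\theta_2\in\Theta\}<M(r).
\]
\item[(b)] If $\theta=\inf\Theta>2$, then $r_\theta>1$ and $M_\Theta(r)=1$ for all $r\le r_\theta$. If $\Theta$ contains an order at most $2$, then $M_\Theta(r)>1$ for every $r>1$.
\item[(c)] If $0<\theta\le2$, then $M_{\{\theta\}}(r)=\max_\alpha\Phi(\alpha,r;\theta,\theta)$. Moreover, every $([\theta,2],r)$-mixture satisfies
\[
\var(X)\le \frac{M_{\{\theta\}}(r)}{A(\theta)}\,e^{2h(p)},
\]
and some two-component mixture of order $\theta$ attains equality.
\item[(d)] For uniform components, with $\rho=\sqrt r$,
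\begin{equation}\label{eq:unif}
M_{\{\infty\}}(r)=\max_{0\le u\le1-1/\rho}\bigl(1+u\rho(\rho+1)\bigr)(\rho-1)^{-2u}e^{-2H_{\sf B}(u)} .
\end{equation}
This equals $1$ for $r\le8$ and exceeds $1$ for $r\ge9$.
\end{enumerate}
\end{thm}

Thus the Gaussian order $2$ is the threshold above which a moderate spread of scales costs nothing. For comparison, $M(8)>1.66$. The next result shows that the sharp log-concave constant also survives a limited amount of mixing.

\begin{thm}\label{thm:lc}
There is a universal constant $r_0>1$ with the following property. If $p$ is a finite mixture of even log-concave densities whose variance ratios are at most $r_0$, then $\var(X)\le e^{2h(p)}/12$.
\end{thm}

Our proof gives no numerical value for $r_0$. Theorem~\ref{thm:mix}(d) shows that $r_0<9$.

\subsection{Lipschitz Unimodal Densities with Bounded Support}

As in the proofs in \cite{CSH}, the condition $|p(x)-p(x')|\le c|x-x'|$ is imposed on the whole space. If such a density on $\R$ vanishes outside $[-s,s]$, then $p(x)\le c(s-|x|)_+$, and so $L=cs^2\ge1$. Let $K(L)$ be the supremum of $\var(X)e^{-2h(p)}$ over the even unimodal densities of this kind. By scaling, it depends only on $L$. For $L=1$ only the triangle is admissible, and $K(1)=1/(6e)$.

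For $L>1$ and $1-\sqrt{1-1/L}\le v\le1/\sqrt L$, put
\begin{equation}\label{eq:pv}
u=\frac{1/L-v^2}{2(1-v)},\qquad p_v(x)=L\max\bigl\{v-|x|,\ \min\{u,1-|x|\},\ 0\bigr\}.
\end{equation}
This density has peak height $Lv$ and a plateau at height $Lu$.

\begin{thm}\label{thm:sym}
For every $L>1$ the supremum $K(L)$ is attained, and every maximizer is a dilation of some $p_v$. With $u$ as in \eqref{eq:pv} and $\beta=Lv^2$,
\begin{equation}\label{eq:K}
K(L)=\max_v\ \frac{L^3}{6}\bigl[1-(1-u)^4+(v-u)^4\bigr]\,v^{2\beta}u^{2(1-\beta)}e^{-\beta}.
\end{equation}
Furthermore,
\begin{equation}\label{eq:Kbd}
K(L)\le\frac{M(L)}{3e},\qquad\text{and}\qquad K(L)\sim\frac{L}{3e^2\log L}\quad\text{as }L\to\infty .
\end{equation}
\end{thm}

At $L=10$, the bound in \eqref{eq:Kbd} is below $0.23$, while the first coefficient in \eqref{eq:csh2} exceeds $9000$.

\begin{thm}\label{thm:asym}
Let $p$ be a $c$-Lipschitz unimodal density on $\R$ that has a mode at $0$ and vanishes outside $[-s,s]$. Then, with $L=cs^2$,
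\begin{equation}\label{eq:asym}
\var(X)\le\frac{4}{3e}\,M\bigl(\max\{1,L/4\}\bigr)\,e^{2h(p)}-(\E X)^2 .
\end{equation}
As $L\to\infty$, the coefficient is asymptotic to $L/(3e^2\log L)$, and so is the optimal one.
\end{thm}

A density on $\R^d$ is \emph{star-unimodal} if it is nonincreasing along every ray from the origin. Consider the $c$-Lipschitz star-unimodal densities that vanish outside the centered ball of radius $s$. Put $L=\omega_dcs^{d+1}/(d+1)$, which equals $cs^2$ when $d=1$. Let $K_d(L)$ be the supremum of $\E|X|^2e^{-2h(p)/d}$ over this class, and put
\[
\gamma_d=\Bigl(\frac{d+1}{\omega_d}\exp\Bigl(-\sum_{j=2}^{d+1}\frac1j\Bigr)\Bigr)^{2/d}.
\]

\begin{thm}\label{thm:dim}
For all $d\ge1$ and $L\ge1$ we have $K_d(L)\le\frac{d}{d+2}\gamma_dL^{2/(d+1)}$. For fixed $d$, as $L\to\infty$,
\begin{equation}\label{eq:dim}
K_d(L)\sim\frac{d^3(d+1)\gamma_d}{2e(d+2)}\cdot\frac{L^{2/(d+1)}}{\log L}.
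\end{equation}
Both statements remain true with $\operatorname{tr}\operatorname{Cov}(X)$ in place of $\E|X|^2$.
\end{thm}

\begin{rem}
The Gaussian maximum-entropy bound gives $\operatorname{tr}\operatorname{Cov}(X)\ge d\,e^{2h(p)/d}/(2\pi e)$. Theorem~\ref{thm:dim} therefore yields a two-sided estimate like \eqref{eq:general}. Unlike the determinant, the trace controls the spread in every direction. For this class, it answers the multivariate question of \cite{CSH} without any assumption of independence.
\end{rem}

\section{Optimal Bounds for Symmetric Unimodal Mixtures}\label{sec:mix}

\subsection{Preliminaries}

Specht's inequality \cite{Sp} states that a random variable $S$ with values in an interval $[v,rv]$, $v>0$, satisfies
\begin{equation}\label{eq:specht}
\E S\le M(r)\exp(\E\log S).
\end{equation}
For a mixture $p=\sum\alpha_ip_i$, put
\[
I=h(p)-\sum_i\alpha_ih(p_i)=\sum_i\alpha_iD(p_i\|p)\ge0 .
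\]
For a $(\Theta,r)$-mixture,
\begin{equation}\label{eq:id}
\var(X)\prod_iA(\theta_i)^{\alpha_i}e^{-2h(p)}=\frac{\sum_i\alpha_iv_i}{\prod_iv_i^{\alpha_i}}\;e^{-2I}.
\end{equation}
The bound \eqref{eq:csh1} follows by discarding $I$ and applying \eqref{eq:specht}. We keep $I$.

\begin{lem}\label{lem:two}
Let $p_1,\dots,p_n$ be even densities with finite variances $v_i$ and finite entropies, and let $c_i\in\R$. Among mixtures of the $p_i$ with a prescribed variance, $\sum\alpha_ic_i-2h(\sum\alpha_ip_i)$ is maximized by one with at most two components.
\end{lem}
\begin{IEEEproof}
The function is convex in $\alpha$, so it is maximized at a vertex of the polytope $\{\alpha\ge0:\sum\alpha_i=1,\ \sum\alpha_iv_i=V\}$. A vertex has at most two nonzero coordinates.
\end{IEEEproof}

\begin{lem}\label{lem:hell}
Let $p=(1-\alpha)p_1+\alpha p_2$ and $0<\int\psi^2(p_1+p_2)<\infty$. Then
\[
2I\ge\alpha(1-\alpha)\frac{\bigl(\int\psi\,(p_2-p_1)\bigr)^2}{\int\psi^2(p_1+p_2)} .
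\]
\end{lem}
\begin{IEEEproof}
We have $D(p_i\|p)\ge\|\sqrt{p_i}-\sqrt p\|_2^2$. Averaging gives $I\ge\alpha(1-\alpha)\|\sqrt{p_1}-\sqrt{p_2}\|_2^2$. By Cauchy--Schwarz,
\[
\Bigl(\int\psi(p_2-p_1)\Bigr)^2\le2\|\sqrt{p_1}-\sqrt{p_2}\|_2^2\int\psi^2(p_1+p_2),
\]
and the lemma follows.
\end{IEEEproof}

\begin{lem}\label{lem:cx}
(i) If $0<\theta<\theta'\le\infty$, then $Z_{\theta'}^2\preceq Z_\theta^2$.
(ii) If $\theta>2$, then $r_\theta>1$, and $S\preceq W_\theta$ for every $S$ that has mean one and takes values in an interval $[v,r_\theta v]$.
\end{lem}
\begin{IEEEproof}
Appendix~\ref{app:cx}.
\end{IEEEproof}

Let $S$ take the value $v_i$ with probability $\alpha_i$. Applying part (i) to each component shows that a mixture with all orders at least $\theta$ satisfies
\begin{equation}\label{eq:cx}
X^2\preceq SZ_\theta^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:mix}}

{\it Part (a).} The formula follows from Lemma~\ref{lem:two} with $c_i=\log A(\theta_i)$ and scale invariance. For the strict inequality, let $\theta=\inf\Theta$ and $\kappa=\E Z_\theta^4$. By Lemma~\ref{lem:cx}(i), $\E Z_{\theta_i}^4\le\kappa$ for all $\theta_i\in\Theta$. Identity \eqref{eq:id} and Lemma~\ref{lem:hell} with $\psi=x^2$ give
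\[
\Phi(\alpha,t;\theta_1,\theta_2)\le\frac{1-\alpha+\alpha t}{t^\alpha}\exp\Bigl(-\frac{\alpha(1-\alpha)(t-1)^2}{\kappa(1+t^2)}\Bigr).
\]
The right side equals $1<M(r)$ when $\alpha\in\{0,1\}$ or $t=1$. Elsewhere it is less than $M(r)$ by \eqref{eq:specht}. It is continuous on $[0,1]\times[1,r]$, so its maximum is less than $M(r)$.

{\it Part (b), first assertion.} Let $r\le r_\theta$, and scale so that $\sum\alpha_iv_i=1$. By \eqref{eq:cx} and Lemma~\ref{lem:cx}(ii),
\[
X^2\preceq SZ_\theta^2\preceq W_\theta Z_\theta^2\overset{d}{=}G^2 .
\]
The Gaussian likelihood ratio $\lambda_i(x)=v_i^{-1/2}\exp\bigl(x^2(1-1/v_i)/2\bigr)$ is a convex function of $x^2$. Hence $\int\lambda_ip\le\E\lambda_i(G)=1$. The variational inequality for relative entropy now gives
\[
D(p_i\|p)\ge\int p_i\log\lambda_i-\log\int\lambda_ip\ge\tfrac12(v_i-1-\log v_i).
\]
Averaging over $i$ yields $2I\ge-\sum\alpha_i\log v_i$, so \eqref{eq:id} is at most one.

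{\it Part (c).} Let $p$ be a $([\theta,2],r)$-mixture with $\min v_i=1$. Let $S^*$ take values in $\{1,r\}$ and have the same mean as $S$, so that $S\preceq S^*$. The density $p^*$ of $X^*=\sqrt{S^*}Z_\theta$ has the same variance as $p$, and \eqref{eq:cx} gives $X^2\preceq X^{*2}$.

Each function $y\mapsto e^{-\beta_iy^{\theta_i/2}}$ is log-convex, and sums of log-convex functions are log-convex. Thus $\varphi(y)=-\log p(\sqrt y)$ is concave, and it grows at most linearly. By Gibbs' inequality,
\begin{equation}\label{eq:gibbs}
h(p^*)\le\E\varphi(X^{*2})\le\E\varphi(X^2)=h(p).
\end{equation}
Since $p^*$ is a $(\{\theta\},r)$-mixture with two components of variances $1$ and $r$, all of (c) follows.

{\it Part (b), second assertion.} Let $\theta\in\Theta$ with $\theta\le2$. Apply the argument for \eqref{eq:gibbs} to $p=g_{\theta,v}$ with $1<v<r$, again taking $S^*\in\{1,r\}$ with mean $v$. The densities $p$ and $p^*$ have different fourth moments, so Gibbs' inequality is strict. Hence $\var(X^*)A(\theta)e^{-2h(p^*)}>1$.

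{\it Part (d).} By (a), it suffices to mix the uniform laws on $[-1,1]$ and $[-1-z,1+z]$, with $0<z\le\rho-1$ and weight $\alpha$ on the second. Put $u=\mathbb P(|X|>1)=\alpha z/(1+z)$. Then
\[
3\var(X)=1+u(1+z)(2+z),\qquad h(p)=\log2+H_{\sf B}(u)+u\log z,
\]
and therefore
\[
12\var(X)e^{-2h(p)}=(1+2u+3uz+uz^2)\,z^{-2u}e^{-2H_{\sf B}(u)} .
\]
For fixed $u>0$, this is a convex function of $\log z$ on the range $u/(1-u)\le z\le\rho-1$. At the left endpoint $\alpha=1$ and the value is one. The right endpoint gives \eqref{eq:unif}, whose maximum is at least one. The assertions about $r\le8$ and $r\ge9$ are checked in Appendix~\ref{app:num}.

\subsection{Proof of Theorem~\ref{thm:lc}}

For an even log-concave density $q$ with variance $v$, put $\Delta(q)=2h(q)-\log(12v)$. By \cite[Theorem~1]{MNT}, $\Delta(q)\ge0$, with equality only when $q$ is uniform.

Suppose that the theorem fails. By Lemma~\ref{lem:two} with $c_i=0$, there is a sequence of counterexamples $(1-\alpha)p_1+\alpha p_2$ in which the variances are $1$ and $1+\delta$, with $\delta\ge0$ tending to zero. Each satisfies
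\begin{equation}\label{eq:viol}
2I+(1-\alpha)\Delta(p_1)+\alpha\Delta(p_2)<\log(1+\alpha\delta)-\alpha\log(1+\delta)\le\tfrac12\alpha(1-\alpha)\delta^2 .
\end{equation}
The last step uses the convexity of $\log t+t^2/2$ on $[1,\infty)$. It follows that $0<\alpha<1$, $\delta>0$ and $\Delta(p_i)\le\delta^2/2\to0$.

Even log-concave densities with variance in $[1,2]$ are bounded by $Ce^{-|x|/C}$ for a universal $C$. By Helly's theorem and dominated convergence, we may pass to a subsequence along which $p_1$ and $p_2$ converge almost everywhere, together with their moments and entropies. The limits are even log-concave densities with variance one and $\Delta=0$, so they are uniform. Hence $\int(x^2-1)^2p_i\to4/5$. Lemma~\ref{lem:hell} with $\psi=x^2-1$ gives
\[
2I\ge\bigl(\tfrac58-o(1)\bigr)\alpha(1-\alpha)\delta^2,
\]
which contradicts \eqref{eq:viol}.

\section{Mixtures with Large Variance Ratio}\label{sec:large}

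The improvement in Theorem~\ref{thm:mix} cannot change the growth rate in $r$. A two-component mixture has $I\le H_{\sf B}(\alpha)$. Taking $t=r$ and $\alpha=1/\log r$ in \eqref{eq:id} gives, for every $\Theta$,
\[
M_\Theta(r)\ge\alpha r^{1-\alpha}e^{-2H_{\sf B}(\alpha)}=(1-o(1))\frac{r}{e\log r}.
\]
Hence $M_\Theta(r)\sim M(r)$ as $r\to\infty$. A narrow peak with a wide tail of logarithmically small mass is asymptotically extremal. The same shape appears in the next section.

\section{Optimal Bounds for Lipschitz Unimodal Densities}\label{sec:lip}

\subsection{Entropy in Terms of Level Sets}

Let $p$ be a compactly supported $c$-Lipschitz density on $\R^d$, with maximum $P$. The function
\[
B(y)=\int\min\{p,y\}=\int_0^y|\{p>y'\}|\,dy'
\]
is an increasing bijection from $[0,P]$ to $[0,1]$. Let $y(t)$ be its inverse and put $K_t=\{p>y(t)\}$. Then $p$ is the average, over $t\in(0,1)$, of the uniform densities on the sets $K_t$. Since $p\log p=\int_0^p(1+\log y)\,dy$, we have
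\begin{equation}\label{eq:layer}
h(p)=-1-\int_0^1\log y(t)\,dt .
\end{equation}

Define $R$ by $\omega_dcR^{d+1}=d+1$, so that the cone $p_0(x)=c(R-|x|)_+$ is a density and $L=(s/R)^{d+1}$. For the cone, the inverse function is $y_0(t)=cR\,(1-(1-t)^{1/(d+1)})$. Formula \eqref{eq:layer} shows that its entropy $h_0$ satisfies
\begin{equation}\label{eq:h0}
h_0=\sum_{j=2}^{d+1}\frac1j-\log(cR),\qquad R^2e^{-2h_0/d}=\gamma_d .
\end{equation}
In particular, $\gamma_1=1/e$.

\begin{lem}\label{lem:level}
Let $\lambda(t)$ be the supremum of the lengths of the segments contained in $K_t$. Then
\[
h(p)\ge h_0+\frac1d\int_0^1\log_+\Bigl(\kappa_d\,t^{d-1}\frac{\lambda(t)}{R}\Bigr)dt,
\qquad \kappa_d=\frac{\omega_{d-1}}{d\,\omega_d(d+1)^{d-1}} .
\]
\end{lem}
\begin{IEEEproof}
Appendix~\ref{app:level}.
\end{IEEEproof}

Suppose that $p$ is also star-unimodal, and let $\varrho(t)=\sup_{x\in K_t}|x|\le s$. Then $\lambda(t)\ge\varrho(t)$. Integrating over the star-shaped set $K_t$ in polar coordinates gives $\int_{K_t}|x|^2dx\le\frac d{d+2}\varrho(t)^2|K_t|$. Hence
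\begin{equation}\label{eq:moment}
\E|X|^2\le\frac{d}{d+2}\int_0^1\varrho(t)^2\,dt .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:sym}: Symmetric Densities}\label{sec:sym}

We begin with the explicit bound. Here $\kappa_1=1/2$ and $\lambda=2\varrho$. The function $\zeta=\max\{1,\varrho^2/R^2\}$ takes values in $[1,L]$. Lemma~\ref{lem:level}, \eqref{eq:h0} and \eqref{eq:moment} give
\begin{equation}\label{eq:zeta}
\var(X)\le\frac{R^2}3\int_0^1\zeta,\qquad e^{2h(p)}\ge eR^2\exp\int_0^1\log\zeta .
\end{equation}
Now \eqref{eq:specht} yields $K(L)\le M(L)/(3e)$. Since $M(L)\sim L/(e\log L)$, this is the upper half of the asymptotic formula. The lower half is proved in Section~\ref{sec:sharp}.

We turn to the maximizers. Write $p(x)=cf(|x|)$. Call $f:[0,\infty)\to[0,\infty)$ \emph{admissible} if it is nonincreasing and $1$-Lipschitz, with $f(s)=0$ and $\int f=N:=1/(2c)$. Put
\[
m(f)=\int x^2f,\qquad U(f)=\int f\log f .
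\]
Then $\var(X)=m/N$ and $h(p)=-\log c-U/N$. The problem is therefore to maximize
\[
F=\frac N2\log m+U .
\]
A maximizer exists by the Arzel\`a--Ascoli theorem.

\begin{lem}\label{lem:pl}
Every maximizer is piecewise linear, with finitely many pieces, each of slope $0$ or $-1$.
\end{lem}
\begin{IEEEproof}
Let $P=f(0)$ and $x(y)=|\{f>y\}|$. On $[0,P)$, the function $x(y)+y$ is right-continuous and nonincreasing, with values in $[P,s]$. Hence
\[
x(y)=P-y+\nu((y,P])
\]
for a nonnegative measure $\nu$ on $[0,P]$ of total mass $s-P$. Conversely, each such measure defines a nonincreasing $1$-Lipschitz function with $f(0)=P$ and $f(s)=0$. The quantities
\[
\int f=\int_0^Px(y)\,dy,\qquad U=\int_0^P(1+\log y)\,x(y)\,dy
\]
are affine in $\nu$. The moment $m=\frac13\int_0^Px(y)^3dy$ is strictly convex on measures of the given total mass.

Suppose that the support of $\nu$ has at least four points. Choose four disjoint sets of positive $\nu$-measure. Some nonzero linear combination $\mu$ of the restrictions of $\nu$ to these sets has total mass zero and changes neither $\int f$ nor $U$. For small $\varepsilon$, both $\nu+\varepsilon\mu$ and $\nu-\varepsilon\mu$ define admissible functions, and one of them has larger $m$. This is impossible. So $\nu$ consists of at most three atoms, and these are the flat pieces of $f$.
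\end{IEEEproof}

For $L>1$, a maximizer has a plateau of positive height. Otherwise, by Lemma~\ref{lem:pl}, $p$ would be the triangle supported on $[-s/\sqrt L,s/\sqrt L]$. Dilating this triangle to $[-s,s]$ preserves $\var(X)e^{-2h(p)}$. The result would be a maximizer for which $f$ has slope $-1/L$, contrary to Lemma~\ref{lem:pl}.

\begin{lem}\label{lem:second}
In a maximizer, the descending piece that follows the highest plateau ends at $s$.
\end{lem}
\begin{IEEEproof}
The change $f(x)\mapsto f(\tau x)/\tau$ preserves slopes and $L$, so we may assume that the highest plateau has height $1$. Let this plateau be $[a,b]$, with $0\le a<b$. Thus $f(x)=1+(a-x)_+$ on $[0,b]$. Let $[b,b+w]$ be the maximal descending piece that follows, where $0<w\le1$, and put $y_*=1-w$. Suppose that $b+w<s$. Then $f=y_*$ on $[b+w,x_*]$ for some $x_*\in(b+w,s]$.

We move the plateau vertically and adjust its length to preserve the mass. For $z$ near $w$, put
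\[
Q=w\Bigl(b+\frac w2\Bigr),\qquad b_z=\frac Qz-\frac z2,\qquad
f_z(x)=\begin{cases}y_*+z+(a-x)_+,&x\le b_z,\\ y_*+(b_z+z-x)_+,&b_z\le x\le x_*,\\ f(x),&x\ge x_*.\end{cases}
\]
The area above height $y_*$ is $Q+a^2/2$ for all such $z$. So $f_z$ is admissible, and $f_w=f$. Up to additive constants, the level-set formulas in the proof of Lemma~\ref{lem:pl} give
\begin{align*}
m(z)&=\frac{Q^3}{3z^2}+\frac{Qz^2}{12},\\
U(z)&=\int_0^z\bigl(1+\log(y_*+t)\bigr)(b_z+z-t)\,dt+\int_0^a\bigl(1+\log(y_*+z+t)\bigr)(a-t)\,dt .
\end{align*}
These functions are smooth near $w$, even if $y_*=0$. At $z=w$,
\begin{equation}\label{eq:mder}
m'=-\frac{b(b+w)(2b+w)}{3},\qquad -\frac{m''}{m'}=\frac{3b^2+3bw+w^2}{wb(b+w)} .
\end{equation}
Since $b_z'=-(b_z+z)/z$, we also have $U'(z)=b_zg(z)+k(z)$, where
\[
g(z)=\log(y_*+z)-\frac1z\int_0^z\log(y_*+t)\,dt,\qquad k(z)=\int_0^a\frac{a-t}{y_*+z+t}\,dt .
\]
From now on, evaluate everything at $z=w$, where $y_*+z=1$. Then
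\[
0<g\le1,\qquad g'=1-\frac gw,\qquad 0\le k\le\frac{a^2}2,\qquad k'\ge-k .
\]
With $T=U'=bg+k$, it follows that
\begin{equation}\label{eq:Uder}
U''\ge b-k-\frac{(2b+w)g}{w}=b-k-\frac{(2b+w)(T-k)}{bw}.
\end{equation}

At a maximum $F'=0$, that is, $Nm'/(2m)=-T$. By \eqref{eq:mder} and \eqref{eq:Uder},
\[
F''=-T\frac{m''}{m'}-\frac{2T^2}N+U''\ge b-k+\frac{Tb}{w(b+w)}+k\Bigl(\frac2w+\frac1b\Bigr)-\frac{2T^2}{N}.
\]
Put $T_1=b+k$, so that $0<T\le T_1$. The Lipschitz condition forces an area of at least $1/2$ to the right of $b$. Hence $N\ge b+a^2/2+1/2\ge T_1+1/2$. Using also $w\le1$, we obtain
\[
F''\ge\Psi(T):=T_1+\frac kb+\frac{Tb}{b+1}-\frac{4T^2}{2T_1+1}.
\]
The function $\Psi$ is concave, and $\Psi(0)>0$. Moreover,
\[
\frac{T_1^2}{T_1+1}-\frac{T_1b}{b+1}=\frac{T_1k}{(T_1+1)(b+1)}\le\frac kb,
\]
and so
\[
\Psi(T_1)\ge T_1+\frac{T_1^2}{T_1+1}-\frac{4T_1^2}{2T_1+1}=\frac{T_1}{(T_1+1)(2T_1+1)}>0 .
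\]
Thus $\Psi>0$ on $[0,T_1]$. This gives $F''>0$, which is impossible at a maximum.
\end{IEEEproof}

Now take $s=1$ and $c=L$. By the two lemmas, a maximizer has the form of $p_v$ in \eqref{eq:pv} for some $0<u\le v<1$. The mass condition $L(v^2+2u(1-v))=1$ determines $u$, and $0\le u\le v$ gives the stated range of $v$. Every $p_v$ in that range is admissible. Direct integration yields
\[
\var(X)=\frac L6\bigl[1-(1-u)^4+(v-u)^4\bigr],\qquad h(p_v)=\frac\beta2-\beta\log(Lv)-(1-\beta)\log(Lu).
\]
This proves \eqref{eq:K}.

\subsection{Upper Bounds in Theorems~\ref{thm:asym} and~\ref{thm:dim}}

For Theorem~\ref{thm:asym}, take $\zeta=\max\{1,\varrho^2/(4R^2)\}$, which has values in $[1,\max\{1,L/4\}]$. Since $\lambda\ge\varrho$, the second inequality in \eqref{eq:zeta} still holds. By \eqref{eq:moment}, $\E X^2\le\frac{4R^2}{3}\int_0^1\zeta$. Inequality \eqref{eq:specht} now gives \eqref{eq:asym}.

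For Theorem~\ref{thm:dim}, put $\xi=\varrho/s\in(0,1]$, $a=\int_0^1\xi^2\,dt$ and $\ell=\log(s/R)=\log L/(d+1)$. By \eqref{eq:h0} and \eqref{eq:moment},
\begin{equation}\label{eq:ratio}
\E|X|^2e^{-2h(p)/d}\le\frac d{d+2}\gamma_dL^{2/(d+1)}\cdot a\,e^{-2(h(p)-h_0)/d}.
\end{equation}
The last factor is at most one, because $a\le1$ and $h(p)\ge h_0$. This proves the first assertion.

To improve this factor, use $\log_+z\ge\xi^2\log z$ in Lemma~\ref{lem:level}. Jensen's inequality gives $\int\xi^2\log\xi\ge\frac a2\log a$. Since $\xi^2\le1$ and $\log t$ is increasing, $\int\xi^2\log t\ge\int_0^a\log t=a\log a-a$. Therefore
\[
d\,(h(p)-h_0)\ge a\bigl[\ell+\log\kappa_d-(d-1)+(d-\tfrac12)\log a\bigr].
\]
If $a\le\ell^{-2}$, the last factor in \eqref{eq:ratio} is at most $\ell^{-2}$. Otherwise the bracket is at least
\[
\ell'=\ell+\log\kappa_d-(d-1)-(2d-1)\log\ell\sim\ell .
\]
For large $\ell$, the factor is then at most $ae^{-2a\ell'/d^2}\le d^2/(2e\ell')$. In both cases it is at most $(1+o(1))d^2/(2e\ell)$, which is the upper bound in \eqref{eq:dim}.

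\subsection{Asymptotic Sharpness}\label{sec:sharp}

Fix $c$ so that $R=1$, and let $s\to\infty$. Put $\ell=\log s$ and $\alpha=d^2/(2\ell)$. We attach a thin ridge of mass about $\alpha$ to the cone. Write $x=(x_1,x_\perp)$ and let
\[
C=\Bigl\{x:\ 0\le x_1\le s-1,\ |x_\perp|\le\frac{\ell\eta\,x_1}{s-1}\Bigr\},\qquad q(x)=\bigl(\eta-c\operatorname{dist}(x,C)\bigr)_+ .
\]
Choose $\eta>0$ so that $\eta|C|=\alpha$. Since $|C|=\omega_{d-1}(\ell\eta)^{d-1}(s-1)/d$, we have $\log(1/\eta)\sim\ell/d$.

The set $C$ is convex and contains $0$, so $q$ is $c$-Lipschitz and nonincreasing along rays. For large $s$, the support $C^+$ of $q$ lies in the ball of radius $s$. Also, $C$ contains a ball of radius $\ell\eta/3$, and $\eta/c=o(\ell\eta)$. By convexity, $C^+$ is contained in a dilate of $C$ with ratio $1+o(1)$. Hence $|C^+|\sim|C|$ and $\int q\sim\alpha$.

Choose $R'\le1$ so that
\[
p(x)=\max\{q(x),\,c(R'-|x|)_+\}
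\]
has mass one. Then $R'\to1$, and $p$ belongs to the class of Theorem~\ref{thm:dim}. Its moments satisfy
\[
\E|X|^2\ge\eta\int_Cx_1^2\,dx=\frac{d}{d+2}\,\alpha(s-1)^2,\qquad |\E X|\le s\int q=O(\alpha s).
\]
Thus $\operatorname{tr}\operatorname{Cov}(X)\ge(1-o(1))\frac d{d+2}\alpha s^2$.

On the unit ball $p\to p_0$ uniformly, so this region contributes $h_0+o(1)$ to the entropy. Outside the unit ball, $p=q$ has mass $\alpha'\sim\alpha$, because $\eta=o(\alpha)$. By Jensen's inequality, this region contributes at most
\[
\alpha'\log\frac{|C^+|}{\alpha'}=\alpha'\bigl(\log(1/\eta)+o(1)\bigr)=\frac d2+o(1).
\]
Consequently,
\[
\operatorname{tr}\operatorname{Cov}(X)\,e^{-2h(p)/d}\ge(1-o(1))\frac d{d+2}\gamma_ds^2\frac{d^2}{2e\ell}.
\]
This matches the upper bound and completes the proof of Theorem~\ref{thm:dim}. For $d=1$ the right side is $(1-o(1))L/(3e^2\log L)$, which completes the proof of Theorem~\ref{thm:asym}.

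For Theorem~\ref{thm:sym}, take $d=1$ and $C=[-(s-1),s-1]$, again with $\eta|C|=\alpha$. The resulting density is even, and the same estimates apply.

\section{Conclusion and Future Directions}\label{sec:con}

We have found the optimal constants for the mixture class and the symmetric Lipschitz class of \cite{CSH}. For mixtures, the gain comes from the information that a sample carries about its component. For Lipschitz densities, the exponential dependence on $cs^2$ is replaced by the correct sublinear one.

Three questions remain. For asymmetric Lipschitz densities, and in dimensions $d\ge2$, our constants are optimal only as $L\to\infty$, and we do not know the exact extremal densities. The threshold $r_\theta$ in Theorem~\ref{thm:mix}(b) is sufficient, but we do not claim that it is the largest possible. Finally, it would be useful to know the best value of $r_0$ in Theorem~\ref{thm:lc}.

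\appendices

\section{Proof of Lemma~\ref{lem:cx}}\label{app:cx}

(i) Let $\delta=g_{\theta,1}-g_{\theta',1}$ on $(0,\infty)$. If $\theta'<\infty$, then $\log(g_{\theta,1}/g_{\theta',1})$ is a strictly convex function of $x^\theta$ that tends to $+\infty$. If $\theta'=\infty$, then $\delta$ decreases on $(0,\sqrt3)$ and is positive beyond $\sqrt3$. In both cases $\{\delta<0\}$ is a bounded interval. It is nonempty because $\int\delta=0$. Call its endpoints $x_1<x_2$.

Given a convex $\varphi$, let $l$ be the affine function that agrees with $\varphi$ at $x_1^2$ and $x_2^2$. The function $\delta$ changes sign at least twice, because $\int\delta=\int x^2\delta=0$, so $x_1>0$. We have $(\varphi-l)(x^2)\,\delta(x)\ge0$ almost everywhere. Also $\int l(x^2)\delta(x)\,dx=0$. Hence $\int\varphi(x^2)\delta(x)\,dx\ge0$.

(ii) Write $W=W_\theta$. The quotient in \eqref{eq:rtheta} is continuous in $k$, exceeds one, and is at least $\max\{k,1/k\}$. So $r_\theta>1$.

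The means of $S$ and $W$ agree, so it suffices to show that $\E(S-k)_+\le\E(W-k)_+$ for every $k$. Put $\alpha=\mathbb P(S>k)$. The cases $\alpha=0$ and $\alpha=1$ are immediate. Otherwise choose $k'$ with $\mathbb P(W>k')=\alpha$. We have
\[
\frac{\E[S\mid S>k]}{\E[S\mid S\le k]}\le r_\theta\le\frac{\E[W\mid W>k']}{\E[W\mid W\le k']}.
\]
Both variables have mean one, so
\[
\E[S\mathbf 1_{S>k}]\le\frac{\alpha r_\theta}{1-\alpha+\alpha r_\theta}\le\E[W\mathbf 1_{W>k'}].
\]
Subtracting $\alpha k$ gives $\E(S-k)_+\le\E[(W-k)\mathbf 1_{W>k'}]\le\E(W-k)_+$.

\section{The Threshold for Uniform Components}\label{app:num}

The expression maximized in \eqref{eq:unif} is $e^{-f(u)}$, where
\[
f(u)=2H_{\sf B}(u)+2u\log(\rho-1)-\log(1+Cu),\qquad C=\rho(\rho+1).
\]
The function $f$ vanishes at $0$ and at $1-1/\rho$. Since $M_{\{\infty\}}$ is nondecreasing, it suffices to consider $r=9$ and $r=8$.

For $r=9$, we have $f(0.05)=0.4663\ldots-0.4700\ldots<0$. Hence $M_{\{\infty\}}(9)>1$.

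For $r=8$, the inequality $f''(u)\ge0$ is equivalent to $u(1-u)\ge2(u+1/C)^2$. Its solution set is an interval $J$ that contains $0.07$. Direct evaluation gives
\[
f(0.07)=0.0275\ldots,\qquad f'(0.07)=0.220\ldots
\]
The tangent line at $0.07$ shows that $f\ge0.027-0.07\cdot0.23>0$ on $J$. On each of the two remaining intervals, $f$ is concave and has nonnegative endpoint values. Thus $f\ge0$ throughout, and $M_{\{\infty\}}(8)=1$.

\section{Proof of Lemma~\ref{lem:level}}\label{app:level}

We first show that $y(t)\le y_0(t)$. Let $\sigma(y)$ be the radius of a ball with the same volume as $\{p>y\}$. For $0\le y'<y<P$, the set $\{p>y'\}$ contains the $(y-y')/c$-neighborhood of $\{p>y\}$. By the Brunn--Minkowski inequality, $\sigma(y)+y/c$ is nonincreasing on $[0,P)$.

For the cone, the corresponding radius is $\sigma_0(y)=(R-y/c)_+$. So once $\sigma<\sigma_0$ at some level, $\sigma\le\sigma_0$ at all higher levels. Both $\omega_d\sigma^d$ and $\omega_d\sigma_0^d$ integrate to one. It follows that
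\[
B(y)=\omega_d\int_0^y\sigma^d\ge\omega_d\int_0^y\sigma_0^d
\]
for all $y$, and hence $y(t)\le y_0(t)$.

Next, suppose that $p>y=y(t)$ on a segment of length $\lambda$. If $x$ lies on the segment and $z$ is orthogonal to it, then $p(x+z)\ge y-c|z|$. Therefore
\[
t=\int\min\{p,y\}\ge\lambda\int_{\R^{d-1}}(y-c|z|)_+\,dz=\frac{\lambda\,\omega_{d-1}\,y^d}{d\,c^{d-1}} .
\]
For $d=1$ this reads $t\ge\lambda y$. By convexity, $y_0(t)\ge cRt/(d+1)$. Combining these bounds with $cR^{d+1}=(d+1)/\omega_d$ gives
\[
\Bigl(\frac{y_0(t)}{y(t)}\Bigr)^d\ge\max\Bigl\{1,\ \kappa_d\,t^{d-1}\frac{\lambda(t)}R\Bigr\}.
\]
The lemma follows because $h(p)-h_0=\int_0^1\log(y_0/y)\,dt$ by \eqref{eq:layer}.

\end{document}
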